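# Learning Boolean Combinations of Halfspaces with Noise: A Proof by Halving

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bshouty, Goldman, Mathias, Suri, and Tamaki that, for fixed $d$, arbitrary Boolean functions of $s$ halfspaces in $\mathbb R^d$ are PAC-learnable in polynomial time under any distribution and any rate of random classification noise below $1/2$. The learner scans the halfspaces once, ignoring the labels. It keeps a halfspace if doing so halves the cells of many sample points, and it predicts by a vote within each cell. The analysis rests on the fact that a set of $n$ points can be halved only $\lg n$ times. It needs no set covering, statistical queries, $\epsilon$-nets, or uniform convergence, and it extends to every base class of constant VC-dimension with an efficient consistency test. We also correct the sample bound originally stated for noise-free data.

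*Key words:* Computational learning, geometric concepts, classification noise

## 1. Introduction

Let $\mathcal C_s^d$ be the class of functions $f:\mathbb R^d\to\{-1,+1\}$ for which there are $s$ halfspaces such that $f(x)$ depends only on which of them contain $x$. The learner knows neither the halfspaces nor the Boolean rule that combines them. Unions, parities, and nonconvex polyhedra are all examples.

Bshouty et al. [1998, Theorem 8] showed that, for fixed $d$, this class is learnable from examples whose labels are flipped with probability $1/2-\gamma$. The time and sample size are polynomial in $s$, $1/\epsilon$, $\log(1/\delta)$, and $1/\gamma$. We prove this theorem in full, together with its extension to other base classes. Efficient learning without noise is the case $\gamma=1/2$. The only probability bounds used in the proof are those of Markov and Chebyshev and the union bound.

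## 2. Limitations of Covering Labeled Pairs

The original algorithm greedily chooses hyperplanes that separate positive examples from negative ones. Under noise, it no longer knows which pairs need separating. Its analysis therefore passes to statistical queries on a distribution of pairs. It must relate the error on pairs to the error on points, control a greedy process driven by estimates, and finally simulate the queries from noisy data.

All of these steps arise because the labels guide the choice of hyperplanes. If the partition is chosen without the labels, the noise is independent of it, and a majority vote in each cell is enough.

## 3. Our Contributions

Our main contribution is the halving argument of Lemma 1. It produces one small partition of the sample on whose cells *every* concept in $\mathcal C_s^d$ is nearly constant. Since no labels are used, the point to be classified can take part in the construction like any other point. Generalization then follows from symmetry. The complete proof consists of Section 6 and two counting facts in Section 4.

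The remaining results are supplements that this proof does not use. Section 7 combines the same lemma with a standard convergence bound. This gives an explicit arrangement of halfspaces as the hypothesis, even for arbitrary labels.

Appendix A concerns the noise-free sample bound in Theorem 5 of Bshouty et al. That bound is nearly linear in $s$, and it is false for every $d\ge2$, since $\Omega(s^d/\epsilon)$ examples are necessary. We show that their algorithm attains this order up to logarithmic factors. For that sharper noise-free bound we claim a correction, not a simplification.

## 4. Preliminaries

Throughout, $d$ is fixed, constants may depend on $d$, and $\lg$ is the logarithm to base 2. Arithmetic on coordinates has unit cost.

We use the PAC model [Valiant 1984] with random classification noise [Angluin and Laird 1988]. The learner is given $s$ and $\epsilon,\delta,\gamma\in(0,1/2]$. It receives independent examples $(x,y)$. The point $x$ has an unknown distribution $\mathcal D$, and $y$ is $f(x)$ flipped independently with probability $\eta\le1/2-\gamma$. It must return a hypothesis $h$, evaluable in polynomial time, such that with probability at least $1-\delta$,
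$$\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\epsilon .$$

Let $x_1,\dots,x_n$ be points, not necessarily distinct or in general position. The *trace* of a halfspace $H$ is $\{i:x_i\in H\}$. A family of halfspaces partitions the indices into *cells*, where two indices share a cell if they belong to the same traces of the family. We need two familiar facts.

**(A)** *Any $t$ halfspaces give at most $(t+1)^d$ cells.*

Shift the boundaries slightly so that they miss the points and the traces are unchanged. Distinct cells then lie in distinct regions of an arrangement of $t$ hyperplanes. The bound on regions follows by induction on $d$ and $t$: the last hyperplane is cut into at most $t^{d-1}$ pieces, each piece adds one region, and $t^d+t^{d-1}\le(t+1)^d$.

**(B)** *There are at most $(n+1)^{d+1}$ traces, and they can be listed in time $O(n^{d+3})$.*

Each condition $a\cdot x_i\ge b$ defines a halfspace of coefficient vectors $(a,b)\in\mathbb R^{d+1}$. Applying (A) to one coefficient vector per trace gives the count. To list the traces, insert the points one at a time and test both extensions of each trace found so far. Each test is a linear program in $d+1$ variables, solvable in time $O(n)$ [Megiddo 1984].

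## 5. Previous Work

Blumer et al. [1989] learned unions and intersections of halfspaces in fixed dimension by greedy covering. Bshouty et al. [1998] reached arbitrary Boolean combinations by covering pairs. Composition theorems for exact learning were then given by Ben-David et al. [1997] and Bshouty [1998]. The latter is the closest later result to ours, since it also treats statistical queries and malicious noise for Boolean combinations over classes of constant VC-dimension. Alman et al. [2026] and Esfandiari and Hajiaghayi [2026] give subexponential algorithms in the different regime where the dimension grows.

The shortest proof that we can assemble from earlier ideas uses two samples. From an unlabeled sample, take one halfspace per trace, as in Section 7 of Bshouty et al. [1998] or the general reduction of Hopkins et al. [2022]. The VC generalization theorem shows that this list approximates each target halfspace. Then label the arrangement of the whole list by votes from a second sample. This argument relies on the double-sampling proof of the VC theorem, and its bound on the number of cells is $(s/\epsilon)^{O(d^2)}$. Lemma 1 replaces that theorem and the first sample by a few lines of counting. It also lowers the number of cells to $(s/\epsilon)^d$, up to logarithmic factors.

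Several of our ingredients are borrowed. Refining a partition until no test set makes much progress is the pattern of regularity lemmas [Frieze and Kannan 1999]. Small, nearly homogeneous partitions for VC classes are known through sampling and packing arguments [Lovász and Szegedy 2010; Fox et al. 2019] and through paths of low crossing number [Chazelle and Welzl 1989]. Charging a split to its smaller half is the device of Hopcroft [1971]. Voting in label-independent cells is classical [Devroye et al. 1996], as are the leave-one-out argument [Haussler et al. 1994] and the use of repetition to raise confidence. We have not found the halving proof of Lemma 1, or its application to this problem, in earlier work.

## 6. PAC-Learning $\mathcal C_s^d$ by Halving

### 6.1. The Algorithm

A trace $A$ divides a cell $C$ into $C\cap A$ and $C\setminus A$. Call the smaller part, which may be empty, the *minority* of $C$. In a tie, take $C\cap A$. The procedure SPLIT of Figure 1 keeps a trace when its minorities together hold more than a $1/r$ fraction of the sample.

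```
SPLIT(x_1, ..., x_n; r):
  Start with the single cell {1, ..., n}
  For each trace A, in canonical order
      M(A) <- union of the minorities of the current cells under A
      If |M(A)| > n/r, keep A and split every cell by A
  Return the nonempty cells

PREDICT(S, x), where S = (x_1, y_1), ..., (x_{n-1}, y_{n-1}):
  x_n <- x
  C <- the cell of SPLIT(x_1, ..., x_n; r) that contains n
  Return the majority of the labels y_j, j in C \ {n}  (+1 on a tie)
```

FIG. 1. The partition and the predictor.

For the canonical order, sort the points lexicographically, and then sort the traces lexicographically by their incidence vectors. Permuting the input of SPLIT then merely renames the indices in its output.

Write $h_S(x)$ for PREDICT$(S,x)$. The learner draws $k$ independent samples $S_1,\dots,S_k$, each of size $n-1$, and returns the majority vote of $h_{S_1},\dots,h_{S_k}$. The values of $r$, $n$, and $k$ are chosen below.

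### 6.2. Analysis

**THEOREM 1.** *For fixed $d$, the class $\mathcal C_s^d$ is PAC-learnable under random classification noise of any rate at most $1/2-\gamma$, with time and sample size polynomial in $s$, $1/\epsilon$, $\log(1/\delta)$, and $1/\gamma$. The number of examples is*
$$O\!\left(Q\,\lg^d Q\,\lg\frac1\delta\right),\qquad\text{where } Q=\frac{(s/\epsilon)^d}{\epsilon\gamma^2}.$$

In the next two lemmas the points $x_1,\dots,x_n$ are fixed.

**LEMMA 1.** *SPLIT keeps at most $r\lg n$ traces, and so returns at most $K=(1+r\lg n)^d$ cells. For every $f\in\mathcal C_s^d$, there is a set $B$ of at most $sn/r$ indices such that, in each cell $C$, the value $f(x_i)$ is the same for all $i\in C\setminus B$.*

PROOF. Whenever a trace is kept, more than $n/r$ indices see their cell shrink to at most half its size. This can happen to each index at most $\lg n$ times. Hence at most $r\lg n$ traces are kept, and (A) bounds the number of cells.

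Consider the traces of the $s$ halfspaces that define $f$. For each such trace $A$ that was not kept, put into $B$ the set $M(A)$ computed when $A$ was examined. Then $|B|\le sn/r$. Two indices outside $B$ in the same final cell agree on every kept trace. They also agree on every rejected trace of $f$, because both were on the majority side of the same cell when it was examined. So $f$ gives them the same value. □

Now give all $n$ points noisy labels $y_1,\dots,y_n$. For an index $i$ in cell $C$, let
$$V_i=f(x_i)\sum_{j\in C\setminus\{i\}}y_j ,$$
and call $i$ a *mistake* if $V_i\le0$.

**LEMMA 2.** *The expected number of mistakes is at most $4sn/r+K/\gamma^2$.*

PROOF. The cells and the set $B$ do not depend on the noise. Take a cell $C$ with $c$ indices, $b$ of them in $B$. By Lemma 1, it suffices to bound the expected number of mistakes in $C$ by $4b+1/\gamma^2$. This is trivial if $c\le4b+1$, so assume $c\ge4b+2$.

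For $i\in C\setminus B$, the variable $V_i$ is a sum of $c-1$ independent signs, so its variance is at most $c$. At most $b$ of the terms have $f(x_j)\neq f(x_i)$, so
$$\mathbf E[V_i]\ge(1-2\eta)(c-1-2b)\ge2\gamma\cdot\frac c2=\gamma c .$$
By Chebyshev's inequality, $\Pr[V_i\le0]\le1/(\gamma^2c)$. Thus $C\setminus B$ contributes at most $1/\gamma^2$ expected mistakes, and $C\cap B$ contributes at most $b$. □

PROOF OF THEOREM 1. Draw $n$ independent noisy examples, and let $S$ consist of the first $n-1$. If $h_S(x_n)\ne f(x_n)$, then $n$ is a mistake. By symmetry, all indices are equally likely to be mistakes. Averaging Lemma 2 over the points therefore gives
$$\mathbf E_S[\operatorname{err}(h_S)]\le\frac{4s}{r}+\frac{(1+r\lg n)^d}{\gamma^2n}.$$
Take $r=\lceil1024s/\epsilon\rceil$, and let $n$ be a sufficiently large constant multiple of $Q\lg^dQ$. Each term is then at most $\epsilon/256$. Call $h_S$ *bad* if its error exceeds $\epsilon/4$, and *good* otherwise. By Markov's inequality, it is bad with probability at most $1/32$.

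Let $k=4\lceil\lg(1/\delta)\rceil$. By a union bound over subsets, the probability that at least $k/4$ of the $k$ predictors are bad is at most $2^k32^{-k/4}=2^{-k/4}\le\delta$. Suppose that fewer are bad. Wherever the majority errs, at least $k/4$ good predictors err. At a random point, the expected number of good predictors that err is at most $k\epsilon/4$. By Markov's inequality again, the majority has error at most $\epsilon$.

The learner stores fewer than $kn$ examples. By (B), its hypothesis can be evaluated in time $O(kn^{d+3})$. □

Halfspaces entered the proof only through (A) and (B). This yields the extension to other base classes in Corollary 7 of Bshouty et al. [1998], now with noise.

**COROLLARY 2.** *Let $\mathcal C$ be a class over $\mathbb R^d$ of constant VC-dimension $v$. Suppose one can decide in polynomial time whether a labeled sample is consistent with some member of $\mathcal C$. Then Boolean functions of $s$ members of $\mathcal C$ are PAC-learnable under noise of rate at most $1/2-\gamma$, in time polynomial in $s$, $1/\epsilon$, $\log(1/\delta)$, and $1/\gamma$.*

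PROOF. A class of VC-dimension $v$ has at most $(n+1)^v$ traces on $n$ points [Sauer 1972]. They can be listed in polynomial time as in (B), with the consistency test in place of linear programming. The dual class has VC-dimension less than $2^{v+1}$ [Assouad 1983], so Sauer's bound also gives (A) with exponent $2^{v+1}$. The proof of Theorem 1 applies with these exponents. □

## 7. An Explicit Subdivision

The hypothesis of Section 6 reruns SPLIT for each prediction. If we allow ourselves a uniform convergence bound, a single run suffices and the labels may be arbitrary.

Let $\Pi_t(m)$ be the largest number of labelings that $\mathcal C_t^d$ induces on $m$ points. A labeling is specified by $t$ traces and one sign per cell, so (A) and (B) give
$$\Pi_t(m)\le(m+1)^{(d+1)t}\,2^{(t+1)^d}.\tag{1}$$
For any distribution on $\mathbb R^d\times\{-1,+1\}$, put $L(g)=\Pr[g(x)\ne y]$, and let $\hat L(g)$ be the corresponding frequency on $m$ independent examples. Vapnik and Chervonenkis [1971] proved that, for $m\ge2/\tau^2$,
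$$\Pr\Big[\sup_{g\in\mathcal C_t^d}|L(g)-\hat L(g)|>\tau\Big]\le4\,\Pi_t(2m)\,e^{-\tau^2m/8}.\tag{2}$$

**THEOREM 3.** *From*
$$m=O\!\left(\frac1{\epsilon^2}\Big(\Big(\frac s\epsilon\Big)^d\lg^{d+1}\frac s\epsilon+\lg\frac1\delta\Big)\right)$$
*examples, one can compute in time $O(m^{d+3})$ a Boolean function $h$ of $O((s/\epsilon)\lg m)$ halfspaces such that, with probability at least $1-\delta$, $L(h)\le L(f)+\epsilon$ for all $f\in\mathcal C_s^d$.*

PROOF. Run SPLIT on the sample with $r=\lceil3s/\epsilon\rceil$. For each kept trace, take the halfspace supplied by its linear program. Let $h$ give each cell its majority label, and give $+1$ to membership patterns absent from the sample. Then both $h$ and $f$ lie in $\mathcal C_t^d$, where $t=\lfloor r\lg m\rfloor$.

By Lemma 1, some labeling that is constant on cells differs from $f$ on at most $\epsilon m/3$ examples. The majority labeling fits the sample at least as well as that one, so $\hat L(h)\le\hat L(f)+\epsilon/3$. By (1), $\lg\Pi_t(2m)=O((s/\epsilon)^d\lg^{d+1}m)$. Hence, for $\tau=\epsilon/3$ and a suitable $m$ of the stated order, the right side of (2) is at most $\delta$. Outside that event, $L(h)\le\hat L(h)+\epsilon/3\le\hat L(f)+2\epsilon/3\le L(f)+\epsilon$. □

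If the label $f(x)$ is flipped with probability $\eta(x)\le1/2-\gamma$, then $L(h)-L(f)\ge2\gamma\operatorname{err}(h)$. Applying Theorem 3 with accuracy $2\gamma\epsilon$ thus gives noise-tolerant learning with an explicit arrangement, even when the noise rate varies from point to point.

## 8. Concluding Remarks

To learn Boolean combinations of halfspaces, it is enough to find a small partition that nearly respects every halfspace, and halving finds one in a single pass. The cost of ignoring the labels is a factor of about $\epsilon^{-d}$ in the sample size. It would be interesting to remove this factor in the noisy case with an equally short argument.

## Appendix A. The Noise-Free Sample Size

Theorem 5 of Bshouty et al. [1998] states that $O\big(\frac1\epsilon\lg\frac1\delta+\frac{ds}\epsilon\lg^3\frac{ds}\epsilon\big)$ noise-free examples suffice. Its proof uses a count from their Appendix A that is valid for one fixed Boolean rule. When the rule varies, a factor such as $2^{(t+1)^d}$ in (1) is needed. The following version retains the theorem's other conclusions.

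**THEOREM 4.** *For $\epsilon\le1/8$ and $\delta\le1/100$, learning $\mathcal C_s^d$ without noise requires $\Omega(s^d/\epsilon)$ examples. Conversely, for all $\epsilon$ and $\delta$,*
$$m=O\!\left(\frac1\epsilon\lg\frac1\delta+\frac{s^d}\epsilon\lg^{d+1}\frac s\epsilon\right)$$
*examples suffice, with time polynomial in $m^d$ and a hypothesis built from $O(s\lg m)$ halfspaces.*

PROOF. Let $q=\lfloor s/d\rfloor$. The $dq\le s$ halfspaces $\{z:z_i\ge j-1/2\}$, for $1\le i\le d$ and $1\le j\le q$, put the points of $\{0,\dots,q\}^d$ in distinct cells. So $\mathcal C_s^d$ shatters this grid, and its VC-dimension is at least $(q+1)^d\ge(s/d)^d$. In the stated range of $\epsilon$ and $\delta$, a class of VC-dimension $v\ge2$ requires at least $(v-1)/(32\epsilon)$ examples [Ehrenfeucht et al. 1989]. This proves the lower bound.

For the upper bound we use the algorithm of Bshouty et al. Repeatedly choose the trace that separates the most oppositely labeled pairs not yet separated. The $s$ target halfspaces separate all such pairs, so each step removes at least a $1/s$ fraction of them. There are fewer than $m^2$ pairs, so none remain after $t=\lceil2s\ln m\rceil$ steps. Labeling the cells gives a consistent hypothesis in $\mathcal C_t^d$, and (B) gives the time bound.

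For $m\ge8/\epsilon$, the probability that some consistent member of $\mathcal C_t^d$ has error above $\epsilon$ is at most $2\Pi_t(2m)2^{-\epsilon m/2}$ [Blumer et al. 1989]. By (1), $\lg\Pi_t(2m)=O(s^d\lg^{d+1}m)$, so a suitable $m$ of the stated order makes this probability at most $\delta$. □

The lower bound also rules out the sample size in their Corollary 6. With $s=d$ the grid has $2^d$ points, so the sample size in their Corollary 7 cannot be polynomial in both $s$ and $d$. Polynomial learnability for fixed $d$ is unaffected.
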